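\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Optimal Convergence Curve of Comparison-Based Algorithms on Convex Quadratic Functions with a Given Eigenvalue Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

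\begin{abstract}
Algorithms that use only pairwise comparisons, including the (1+1)-evolution strategy (ES) with or without covariance matrix adaptation, are analyzed on monotone transformations of $q(x)=(x-x^*)^\T H(x-x^*)$. We assume that $\norm{x^*}\le1$ and that the eigenvalues of $H$ equal given numbers $\lambda_1\ge\dots\ge\lambda_d>0$ up to a factor $\Lambda>1$. The minimax number of comparisons needed to reach $q\le s$ with probability $p\in(0,1)$ is proven to be
\[
\frac12\sum_{1\le i<j\le n}\log_2\frac{\lambda_i}{\lambda_j}+\frac12\sum_{i=1}^n\log_2\frac{\lambda_i}{s},
\qquad n=\#\{i:\lambda_i>s\},
\]
up to an additive $O(d^2\log(K\ell))$, where $\ell=2+\log_2(\lambda_1/s)$. This holds for $s\le\lambda_1$ whenever no $\lambda_i$ is within a factor $K$ of $s$, and $K$ depends only on $d$, $\Lambda$, and $p$. The lower bound covers all randomized algorithms. It is attained by an algorithm that is given $\lambda_1,\dots,\lambda_d$ and $\Lambda$. For widely separated eigenvalues, the best possible convergence curve is therefore a staircase whose slopes and plateau lengths are known with their leading constants. In contrast to the trace bound for the (1+1)-ES, the optimal cost is not monotone in the number of large eigenvalues.
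\end{abstract}

\section{Introduction}

\paragraph{Background}
Evolution strategies (ESs) are randomized methods for continuous black-box optimization that use the objective only to decide which points are better than others. They behave identically on a convex quadratic $q(x)=(x-x^*)^\T H(x-x^*)$ and on $g\circ q$ for any strictly increasing $g$. The simplest of them, the (1+1)-ES, makes one comparison per iteration.

Morinaga, Fukuchi, Sakuma, and Akimoto \cite{MFSA21} analyzed the (1+1)-ES with success-based step-size adaptation on these functions. If $\Tr(H^2)/\Tr(H)^2$ is small and the parameters are suitable, it gains a constant factor of accuracy every $O(\Tr(H)/L)$ iterations in the long run, where $L$ is the smallest eigenvalue of $H$. They concluded that this algorithm is affected by the whole distribution of eigenvalues. For example, their bound is much worse on the cigar function, which has $d-1$ large eigenvalues, than on the discus function, which has one. They left open how much covariance matrix adaptation \cite{HO01,ISH06} can improve the rate.

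We ask how far the bound can be improved by \emph{any} change to the algorithm that keeps it comparison-based, and which function of the eigenvalues then takes the place of $\Tr(H)/L$.

\paragraph{Related Work}
J\"agersk\"upper \cite{J06} proved that the (1+1)-ES needs $\Theta(d\xi)$ steps per halving for $H=\diag(\xi I_{d/2},I_{d/2})$, with $\xi$ unbounded and polynomial in $d$. Morinaga et al.\ \cite{MFSA24} extended their analysis to smooth strongly convex functions. Linear convergence on quadratics with an adapted covariance matrix was proved by Glasmachers and Krause \cite{GK20} and by Gissler \cite{G24}. These results concern particular algorithms.

Teytaud and Gelly \cite{TG06} and Fournier and Teytaud \cite{FT11} obtained bounds for all comparison-based algorithms by counting their possible outputs. About $d\log_2(1/\varepsilon)$ comparisons are needed to locate $x^*$ to precision $\varepsilon$. Bounds of the same order hold for estimating a gradient direction \cite{Tao24,SX26}. Counting outputs charges for the bits of $x^*$, but not for those of $H$, which the algorithm need not report.

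Braverman et al.\ \cite{BHSW20} used Wishart matrices to prove lower bounds for gradient queries. Dorn et al.\ \cite{Dorn26} did so for exact function values, and Richt\'arik and Mahran \cite{RM26} matched their bound with comparisons, up to logarithmic factors, at moderate accuracy. A bound that is valid for exact values of $q$ cannot exceed $O(d^2)$, because that many values determine $q$. On the algorithmic side, Kumar and Dasgupta \cite{KD24} learn a quadratic form of condition number $\kappa$, up to scale and to precision $\varepsilon$, from $O(d^2\log(d\kappa/\varepsilon))$ comparisons.

None of these works determines how the optimal number of comparisons depends on the individual eigenvalues, or its leading constant on ill-conditioned functions.

\paragraph{Contribution}
We determine both, for the class in which the eigenvalues are prescribed up to a factor $\Lambda>1$. The cost of reaching the level $s$ is the quantity $V(s)$ displayed in the abstract. Theorem~\ref{thm:lower} is the lower bound. Theorem~\ref{thm:upper} shows that one run of an algorithm that knows the prescribed eigenvalues attains it at all levels down to a chosen horizon. The two bounds match whenever $s$ is not within a factor $K$ of an eigenvalue. For fixed dimension, tolerance, and success probability, they then differ by $O(\log\log(\lambda_1/s))$ as $\lambda_1/s\to\infty$, while $V(s)$ has order $\log(\lambda_1/s)$. There are three consequences.
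\begin{itemize}
\item \emph{The optimal curve is a staircase.} Between widely separated eigenvalues $\lambda_n$ and $\lambda_{n+1}$, halving $q$ costs $n/2$ comparisons on average. Passing the level $\lambda_{n+1}$ costs an additional $\frac12\sum_{i\le n}\log_2(\lambda_i/\lambda_{n+1})$, to leading order.
\item \emph{A heavier distribution is not always harder.} If $m$ eigenvalues equal $\xi$ and the others equal $1$, the cost of high accuracy grows as $\frac12m(d+1-m)\log_2\xi$. The coefficient peaks near $m=d/2$, whereas $\Tr(H)/L$ increases with $m$.
\item \emph{Geometric eigenvalues give a cubic law.} For $\lambda_i=r^{1-i}$ with fixed $r>1$ and $\Lambda=6d^2$, reaching $r^{-n}$ takes $\frac{1}{12}n^3\log_2r+O(d^2\log d)$ comparisons for $n\le d$.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:form} defines the algorithms, the problem, and the curve. Section~\ref{sec:lemmas} collects three lemmas on random matrices. The lower bound is derived in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:disc} discusses the scope of the results. The lemmas are proved in the appendix.

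\section{Formulation}\label{sec:form}

Throughout, $d\ge2$, $\log$ has base $2$, and $C$ denotes an absolute constant that may change between occurrences. We write $\norm{\cdot}$ for Euclidean and operator norms, and $\norm{\cdot}_{\mathrm F}$ for the Frobenius norm.

\subsection{Algorithm}

\begin{definition}
A deterministic algorithm with budget $T$ is a binary tree of depth at most $T$. Each internal node holds two points $x,x'\in\R^d$ and branches on whether $f(x)\le f(x')$. Each leaf holds an output point. A randomized algorithm is a probability distribution over such trees.
\end{definition}

This includes $T$ iterations of the (1+1)-ES with any mutation distribution and any rule that adapts the step size or covariance matrix from past successes. Memory, computation, and the location of queries are unrestricted.

\subsection{Problem}

\begin{definition}
Let $\lambda_1\ge\dots\ge\lambda_d>0$ and $\Lambda>1$. An instance of $\Q(\lambda,\Lambda)$ is a triple $(g,H,x^*)$ such that $g$ is strictly increasing, $\norm{x^*}\le1$, and $H$ is symmetric with $i$-th greatest eigenvalue $\lambda_i(H)\in[\lambda_i/\Lambda,\Lambda\lambda_i]$ for every $i$. Its objective is $f=g\circ q$, where $q(x)=(x-x^*)^\T H(x-x^*)$.
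\end{definition}

Comparisons do not depend on $g$, so we omit it below. The algorithm may depend on $\lambda$ and $\Lambda$.

\subsection{Convergence Curve}

\begin{definition}
For $p\in(0,1)$ and $0<s\le\lambda_1$, let $T_p(s)$ be the least budget of a randomized algorithm whose output satisfies $q\le s$ with probability at least $p$ on every instance of $\Q(\lambda,\Lambda)$.
\end{definition}

Put $\ell(s)=2+\log(\lambda_1/s)$ and $n(s)=\#\{i:\lambda_i>s\}$. For $s>0$, define
\begin{equation}\label{eq:V}
V_n(s)=\frac12\sum_{1\le i<j\le n}\log\frac{\lambda_i}{\lambda_j}+\frac12\sum_{i=1}^n\log\frac{\lambda_i}{s},
\qquad V(s)=V_{n(s)}(s).
\end{equation}
The function $V$ is nonincreasing and vanishes for $s\ge\lambda_1$. Roughly speaking, the second sum counts the bits needed to name a point with $q\le s$. The first counts the bits needed to specify the orientation of an $n$-dimensional ellipsoid with semi-axes $\lambda_i^{-1/2}$, well enough to know the ellipsoid up to a constant factor. We show that both must be paid in full.

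\section{Lemmas}\label{sec:lemmas}

Fix $n\ge1$ and let $M=n(n+3)/2$. Let $\Omega$ be the $M$-dimensional Euclidean space of pairs $\omega=(W,\beta)$, where $W$ is a symmetric $n\times n$ matrix, $\beta\in\R^n$, and $\norm{\omega}^2=\norm{W}_{\mathrm F}^2+\norm{\beta}^2$. For $W\succ0$, put
\[
y^*=W^{-1}\beta,\qquad \Psi(\omega)=\Tr(W)+\beta^\T W^{-1}\beta .
\]
We draw $\omega$ with density proportional to $e^{-\Psi}$ on $\{W\succ0\}$. For $A\ge\max\{9,n^2\}$, define
\[
\G_A=\{\omega:\lambda_{\min}(W)\ge1/A,\ \Psi(\omega)\le A\}.
\]
This set is compact and convex, because $\Psi$ is convex. The first lemma shows that it has large probability. It is proved in Appendix~\ref{a:prior}.

\begin{lemma}\label{lem:prior}
The density of $W$ is at most $1$, and $\Pr[\lambda_{\min}(W)\le t]\le n^{5/2}t^{3/2}$ for all $t>0$. Moreover, $\Pr[\omega\notin\G_A]\le3n^2/A$. On $\G_A$ we have $W\preceq AI$, $\norm{\omega}\le A$, and $\norm{y^*}\le A$.
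\end{lemma}

A \emph{measurement} of $\omega$ returns the exact value of a linear functional. The second lemma states that if even one dimension of $\Omega$ remains unmeasured, $y^*$ can rarely be estimated accurately. The use of a Wishart distribution, and of the fact that adaptive measurements restrict its density to an affine subspace, follows \cite{BHSW20,Dorn26}. The proof is in Appendix~\ref{a:exact}.

\begin{lemma}\label{lem:exact}
Let $y\in\R^n$ be computed from at most $M-1$ adaptively chosen measurements of $\omega$, with all choices Borel. Then
\[
\Pr\bigl[\omega\in\G_A,\ (y-y^*)^\T W(y-y^*)\le A^{-20}\bigr]\le16/A .
\]
\end{lemma}

The third lemma is the source of the first sum in \eqref{eq:V}. It bounds the chance that a randomly rotated ellipsoid resembles a given one. The proof is in Appendix~\ref{a:haar}.

\begin{lemma}\label{lem:haar}
Let $D=\diag(\lambda_1,\dots,\lambda_n)$ and let $O$ be a Haar-distributed orthogonal matrix. For every symmetric $X$,
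\[
\Pr\bigl[A^{-1}O^\T DO\preceq X\preceq A\,O^\T DO\bigr]\le2(2nA)^{n(n-1)/2}\prod_{i<j\le n}\sqrt{\lambda_j/\lambda_i}.
\]
\end{lemma}

\section{Lower Bound on the Number of Comparisons}\label{sec:lower}

We hide $\omega$ behind a random ill-conditioned change of variables. A simulator that knows this change of variables runs the algorithm, and measures $\omega$ only when a comparison is too close to call. By Lemma~\ref{lem:exact}, success usually requires $M$ such comparisons. These confine the instance to a set of very small volume, and a shallow tree has too few such sets.

Dividing $H$, $\lambda$, and $s$ by $\lambda_1$, we assume $\lambda_1=1$. In Sections~\ref{s:hard} and~\ref{s:sim}, we fix $n\le d$, $A\ge\max\{9,n^2\}$, and $s\le\lambda_n/(4A^{22})$.

\subsection{Hard Distribution}\label{s:hard}

Draw independently $\omega$ as in Section~\ref{sec:lemmas}, a Haar-distributed $O$, and a point $\bar x$ uniform in the centered cube of side $n^{-1/2}$ in $\R^n$. Put $J=D^{1/2}O$ and $\sigma=A^{10}\sqrt s$, and define
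\[
H_1=J^\T WJ,\qquad x_1^*=\bar x+\sigma J^{-1}y^*,\qquad
H=\diag(H_1,\lambda_{n+1},\dots,\lambda_d),\qquad x^*=(x_1^*,0).
\]
Let $\G$ be the event that $\omega\in\G_A$ and $\Lambda^{-1}I\preceq W\preceq\Lambda I$. On $\G$ the instance belongs to $\Q(\lambda,\Lambda)$. Indeed, $\Lambda^{-1}J^\T J\preceq H_1\preceq\Lambda J^\T J$, and $\norm{x^*}\le\frac12+\sigma A/\sqrt{\lambda_n}\le1$.

Let $\theta=(H_1,H_1x_1^*)\in\Omega$. Expanding $q(x)-q(x')$ shows that every comparison is a test $\ip{\phi}{\theta}\le c$, where $\phi\in\Omega$ and $c\in\R$ are determined by the two points. Furthermore, $\theta=\Lm\omega$ for the linear map
\[
\Lm(W,\beta)=\bigl(J^\T WJ,\ J^\T WJ\bar x+\sigma J^\T\beta\bigr),
\]
which depends on $(O,\bar x)$. It is the map $(W,\beta)\mapsto(J^\T WJ,\sigma J^\T\beta)$ followed by a shear of determinant $1$ and norm at most $3/2$. The first map has singular values $\sqrt{\lambda_i\lambda_j}$ for $i\le j\le n$ and $\sigma\sqrt{\lambda_i}$ for $i\le n$, all in $[s,1]$. Hence
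\begin{equation}\label{eq:det}
\norm{\Lm}\le2,\qquad \Delta:=|\det\Lm|=\sigma^n(\det D)^{(n+2)/2}\ge s^M .
\end{equation}
Note that $\Delta$ is not random. Averaging over $O$ and $\bar x$ spreads out the law of $\theta$, as the next lemma shows. It is proved in Appendix~\ref{a:density}.

\begin{lemma}\label{lem:density}
For every Borel set $Z\subseteq\Omega$,
\[
\Pr[\G,\ \theta\in Z]\le(2nA)^MA^{10n}\,2^{-V_n(s)}\,\frac{\vol(Z)}{\Delta}.
\]
\end{lemma}

\subsection{Simulation by Measurements}\label{s:sim}

Fix a deterministic algorithm with budget $T$. The simulator knows $(O,\bar x)$ and walks down the tree. The scheme is similar in spirit to the simulation arguments of communication complexity \cite{RM99}.

At a node with test $\ip{\phi}{\theta}\le c$, let $r$ be the component of $\Lm^\T\phi$ orthogonal to all directions measured so far. Then
\[
\ip{\phi}{\theta}-c=b+\ip{r}{\omega},
\]
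where $b$ is known from the earlier measurements. If $r=0$ or $|b|>A\norm r$, the simulator branches on whether $b\le0$. Otherwise the node is called \emph{critical}. At each of the first $M-1$ critical nodes, the simulator measures $\ip r\omega$ and branches correctly. At the $M$-th critical node it \emph{aborts}.

If $\norm\omega\le A$, every branch taken is correct, and every critical node satisfies
\begin{equation}\label{eq:critical}
|\ip{\phi}{\theta}-c|\le2A\norm r .
\end{equation}
The individual lengths $\norm r$ depend on $(O,\bar x)$. However, their product over $M$ given nodes is a determinant and does not. This yields the following lemma, proved in Appendix~\ref{a:abort}.

\begin{lemma}\label{lem:abort}
There is a nonrandom Borel set $Z\subseteq\Omega$ with
\[
\vol(Z)\le2^TT^M\bigl(4eA\,\ell(s)\bigr)^M\Delta
\]
such that $\theta\in Z$ whenever $\G$ holds and the simulator aborts.
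\end{lemma}

\subsection{Main Theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For all $d\ge2$, $\Lambda>1$, and $p\in(0,1)$, there is $K_1=K_1(d,\Lambda,p)\ge2$ with the following property. For every $\lambda$, every $1\le n\le d$, and every $0<s\le\lambda_n/K_1$,
\[
T_p(s)\ge V_n(s)-Cn^2\log\bigl(K_1\ell(s)\bigr).
\]
If $\Lambda\ge6d^2$, one can take $K_1\le(d/p)^C$.
\end{theorem}

\begin{proof}
Let $\mu$ be the minimum, over the dimensions $n\le d$, of $\Pr[\Lambda^{-1}I\preceq W\preceq\Lambda I]$. It is positive because $\Lambda>1$. If $\Lambda\ge6d^2$, Lemma~\ref{lem:prior} applied to $\G_\Lambda$ gives $\mu\ge1/2$. Set
\[
A=\frac{40d^2}{p\mu},\qquad K_1=4A^{22}.
\]
Suppose that an algorithm with budget $T$ succeeds with probability at least $p$ on every instance. We may assume $T\le V_n(s)$, so that $T\le n^2\ell(s)$. Run the algorithm on the hard distribution. Since $\Pr[\G]\ge\mu-3n^2/A$, averaging gives a deterministic tree whose output $x$ satisfies
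\[
\Pr[\G,\ q(x)\le s]\ge p\mu-3n^2/A\ge37/A .
\]

Apply the simulator to this tree. If it reaches a leaf with output $x$, let it return $y=J(x_1-\bar x)/\sigma$, where $x_1$ consists of the first $n$ coordinates of $x$. If it aborts, let it return $0$. In the former case,
\[
q(x)\ge(x_1-x_1^*)^\T H_1(x_1-x_1^*)=A^{20}s\,(y-y^*)^\T W(y-y^*).
\]
Conditionally on $(O,\bar x)$, the vector $y$ is computed from at most $M-1$ measurements of $\omega$. By Lemma~\ref{lem:exact}, the probability that $\G$ holds, the algorithm succeeds, and the simulator does not abort is at most $16/A$. Lemmas~\ref{lem:density} and~\ref{lem:abort} now give
\[
\frac1A\le\Pr[\G,\ \text{abort}]\le2^{T-V_n(s)}\,T^M\bigl(8enA^2\ell(s)\bigr)^MA^{10n}.
\]
Take logarithms and use $M\le2n^2$, $n^2\le A\le K_1$, and $T\le A\ell(s)$. This gives the claim.
\end{proof}

Neither $p$ nor $\Lambda$ affects the main term. Accepting a success probability of one percent, or knowing every eigenvalue to within one percent, changes only $K_1$.

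\section{Upper Bound on the Number of Comparisons}\label{sec:upper}

The matching algorithm is a derivative-free conjugate direction method in the tradition of Powell \cite{P64}. As in \cite{KD24,Tao24}, numerical information is extracted by bisection. To obtain the exact constant, each direction is built only when it is needed and only to the precision that its eigenvalue requires.

Fix a failure probability $\delta\in(0,1)$ and a horizon $\bar\ell\ge2$. Draw independent $w_1,\dots,w_d\sim\mathcal N(0,I)$. Let $E_j=\operatorname{span}(w_1,\dots,w_j)$ and $E_0=\{0\}$. In this section and in Appendices~\ref{a:reduce} and~\ref{a:conj}, inner products, lengths $|\cdot|$, distances, and projections refer to
\[
\ip uv=\lambda_1\,\frac{u^\T Hv}{w_1^\T Hw_1}.
\]
The next lemma says that the random subspaces $E_j$ remove the eigenvalues in decreasing order. It is proved in Appendix~\ref{a:random}.

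\begin{lemma}\label{lem:random}
Let $B=324\Lambda d^{10}/\delta^4$. On each instance, with probability at least $1-\delta$, we have $q(x)\le B|x-x^*|^2$ for all $x$, and
\[
\dist(w_j,E_{j-1})\ge\sqrt{\lambda_j}/B,\qquad \dist(v,E_{j-1})\le B\sqrt{\lambda_j}
\]
for all $j\le d$ and all $v\in\{w_1,\dots,w_d,-x^*\}$.
\end{lemma}

Set
\[
\eta=\frac1{8d\bar\ell},\qquad \gamma=\frac12+d\eta,\qquad a_t=8B\sqrt{\lambda_1}\,\gamma^t .
\]
An index $j$ is \emph{active} in round $t$ if $a_t\le8B\sqrt{\lambda_j}$. The active indices form an initial segment that grows with $t$. We have $\log(1/\gamma)=1-\log(1+1/(4\bar\ell))\ge(1+1/\bar\ell)^{-1}$. Hence, for $0<a\le8B\sqrt{\lambda_j}$,
\begin{equation}\label{eq:rounds}
\#\{t:\ j\text{ is active in round }t,\ a_t>a\}\le1+\Bigl(1+\frac1{\bar\ell}\Bigr)\log\frac{8B\sqrt{\lambda_j}}{a}.
\end{equation}
Let $\chi(x,u)=-1$ if $f(x+u)\le f(x-u)$, and $\chi(x,u)=1$ otherwise. This costs one comparison and returns the sign of $\ip{x-x^*}{u}$ whenever that number is nonzero.

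\begin{algorithm}[t]
\caption{Bisection along conjugate directions built on demand}\label{algo}
\begin{algorithmic}[1]
\State $m_0\gets0$, \ $u_1\gets w_1/\sqrt{\lambda_1}$
\For{$t=0,1,\dots$}
\State for each active $n$ whose $u_n$ is not yet built, in increasing order: $u_n\gets\textsc{Conjugate}(n)$
\State $m_{t+1}\gets m_t-\frac{a_t}2\sum_{j\text{ active}}\chi(m_t,u_j)\,u_j$
\EndFor
\Function{Conjugate}{$n$}
\State $v\gets w_n$
\For{$t'=0,1,\dots$, as long as $a_{t'}>\eta\sqrt{\lambda_n}/(2B)$}
\State $R\gets2B\sqrt{\lambda_1}/(\eta a_{t'})$
\State $v\gets v-\frac{a_{t'}}2\sum_j\chi(Rv,u_j)\,u_j$, summing over $j<n$ active in round $t'$
\EndFor
\State $\tau\gets\eta\sqrt{\lambda_n}/(16B)$, \ $R\gets2B\sqrt{\lambda_1}/\tau$
\State bisect $[\sqrt{\lambda_n}/B,2B\sqrt{\lambda_n}]$ to length at most $\tau$, keeping the lower half at a midpoint $\rho$ if and only if $f(Rv)\le f(R\rho u_1)$
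\State \Return $v/\rho$, where $\rho$ is the midpoint of the final interval
\EndFunction
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo} builds directions that satisfy
\begin{equation}\label{eq:gram}
u_j\in E_j,\qquad \bigl||u_j|^2-1\bigr|\le\eta,\qquad |\ip{u_i}{u_j}|\le\eta\quad(i\ne j).
\end{equation}
The following two lemmas assume the event of Lemma~\ref{lem:random}. The first covers both loops of the algorithm. It is proved in Appendix~\ref{a:reduce}.

\begin{lemma}\label{lem:reduce}
Let $u_1,\dots,u_k$ satisfy \eqref{eq:gram}, and let $v_0\in\{w_1,\dots,w_d,-x^*\}$. Let $v_{t+1}=v_t-\frac{a_t}2\sum_j\chi_{t,j}u_j$, where the sum is over the indices $j\le k$ active in round $t$. Assume that $\chi_{t,j}\in\{-1,1\}$ is the sign of $\ip{v_t}{u_j}$ whenever $|\ip{v_t}{u_j}|>\eta a_t$. If the sum in round $t$ is over $1,\dots,i$, then
\[
|\ip{v_t}{u_j}|\le a_t\quad(j\le i),\qquad |v_t|\le B\sqrt{\lambda_{i+1}}+4da_t ,
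\]
where $\lambda_{d+1}=0$.
\end{lemma}

The second bounds the cost of a new direction. It is proved in Appendix~\ref{a:conj}.

\begin{lemma}\label{lem:conj}
The directions built by Algorithm~\ref{algo} satisfy \eqref{eq:gram}. The number of comparisons used to build $u_n$ is at most
\[
\Bigl(1+\frac1{\bar\ell}\Bigr)\frac12\sum_{j<n}\log\frac{\lambda_j}{\lambda_n}+Cn\log\frac B\eta .
\]
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $K_2=1600d^2B^3\le(d\Lambda/\delta)^C$. On every instance of $\Q(\lambda,\Lambda)$, the following holds with probability at least $1-\delta$, simultaneously for all $s\le\lambda_1$ with $\ell(s)\le\bar\ell$. After at most
\[
V(s/K_2)+Cd^2\log(K_2\bar\ell)
\]
comparisons, Algorithm~\ref{algo} has a search point $m_t$ with $q(m_t)\le s$, and all later search points satisfy the same bound.
\end{theorem}

\begin{proof}
Assume the event of Lemma~\ref{lem:random}. The directions $u_j$ do not depend on when they are built. We can therefore apply Lemma~\ref{lem:reduce} with $k=d$ and $v_t=m_t-x^*$. If $i$ indices are active in round $t$, then $B\sqrt{\lambda_{i+1}}\le a_t/8$. Thus $|m_t-x^*|\le5da_t$ and $q(m_t)\le25Bd^2a_t^2$. It suffices to complete the rounds with $a_t>a:=\sqrt s/(5d\sqrt B)$.

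We have $8B\sqrt{\lambda_j}/a=\sqrt{K_2\lambda_j/s}$, so only indices $j\le n:=n(s/K_2)$ are active in these rounds. Add \eqref{eq:rounds} and the cost in Lemma~\ref{lem:conj} over these indices. The total is at most
\[
(1+1/\bar\ell)\,V(s/K_2)+Cn^2\log(B/\eta).
\]
Finally, $V(s/K_2)\le n^2(\bar\ell+\log K_2)$ and $B/\eta\le K_2\bar\ell$.
\end{proof}

The two theorems together give the optimal curve.

\begin{corollary}\label{cor:curve}
For all $d\ge2$, $\Lambda>1$, and $p\in(0,1)$, there is $K=K(d,\Lambda,p)$ such that, for every $\lambda$ and $0<s\le\lambda_1$,
\begin{equation}\label{eq:curve}
V(Ks)-Cd^2\log(K\ell(s))\le T_p(s)\le V(s/K)+Cd^2\log(K\ell(s)).
\end{equation}
If no $\lambda_i$ lies in $[s/K,Ks]$, then $|T_p(s)-V(s)|\le Cd^2\log(K\ell(s))$. If $\Lambda\ge6d^2$, one can take $K\le\bigl(d\Lambda/(p(1-p))\bigr)^C$.
\end{corollary}

\begin{proof}
Take $\delta=1-p$, $\bar\ell=\ell(s)$, and $K=\max\{K_1,K_2\}$. The upper bound follows from Theorem~\ref{thm:upper} and the monotonicity of $V$. The lower bound is trivial if $n(Ks)=0$. Otherwise apply Theorem~\ref{thm:lower} with $n=n(Ks)$, and use $V_n(s)\ge V(Ks)$. If no eigenvalue lies in $[s/K,Ks]$, both $V(Ks)$ and $V(s/K)$ are within $\frac d2\log K$ of $V(s)$.
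\end{proof}

We now derive the three consequences stated in the introduction. First, $V$ grows by $n/2$ per halving of $s$ between $\lambda_n$ and $\lambda_{n+1}$. At the level $\lambda_{n+1}$, that eigenvalue contributes the jump
\[
V_{n+1}(\lambda_{n+1})-V_n(\lambda_{n+1})=\frac12\sum_{i\le n}\log\frac{\lambda_i}{\lambda_{n+1}} .
\]
In a plot of $\log q$ against the number of comparisons, the jump is a plateau.

Second, let $\lambda_1=\xi$, $\lambda_d=1$, and $s=\varepsilon^2<1/K$. For each spectrum in the table below,
\[
T_p(\varepsilon^2)=c\log\xi+d\log(1/\varepsilon)+O\bigl(d^2\log(K\ell(s))\bigr).
\]
\begin{center}
\begin{tabular}{llll}
\toprule
Function & Eigenvalues & $\Tr(H)/L$ & $c$\\
\midrule
Two-valued, $1\le m<d$ & $m$ equal to $\xi$, the rest $1$ & $m\xi+d-m$ & $m(d+1-m)/2$\\
Discus & $m=1$ & $\xi+d-1$ & $d/2$\\
Two axes \cite{J06} & $m=d/2$ & $d(\xi+1)/2$ & $d(d+2)/8$\\
Cigar & $m=d-1$ & $(d-1)\xi+1$ & $d-1$\\
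Ellipsoid & $\xi^{(d-i)/(d-1)}$ & $\sum_i\xi^{(d-i)/(d-1)}$ & $d(d+4)/12$\\
\bottomrule
\end{tabular}
\end{center}
For large $\xi$, the quantity $\Tr(H)/L$ separates cigar from discus by a factor of about $d-1$. The optimal coefficients differ by a factor below $2$, and both are smaller than that of the two-axes function by a factor of order $d$.

Third, fix $r>1$ and $p$, and let $\lambda_i=r^{1-i}$ and $\Lambda=6d^2$. For integers $0\le n\le d$, we have $V(r^{-n})=\frac1{12}n(n+1)(n+2)\log r$. The values of $V$ at consecutive powers of $r$ differ by $O(d^2)$, and $K\le r^{O(\log d)}$. Hence \eqref{eq:curve} gives
\[
T_p(r^{-n})=\frac{n^3}{12}\log r+O(d^2\log d),
\]
with a constant that depends on $r$ and $p$. For $n$ of order $d$, the attainable number of correct digits thus grows as the cube root of the number of comparisons.

\section{Discussion}\label{sec:disc}

\paragraph{Conclusion}
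The dependence on the whole eigenvalue distribution, found in \cite{MFSA21} for the (1+1)-ES, persists for the best comparison-based algorithm. Its form changes from a factor $\Tr(H)/L$ in the rate to the additive cost \eqref{eq:V}. No covariance matrix adaptation driven by comparisons can lower this cost on $\Q(\lambda,\Lambda)$ by more than the error term of Theorem~\ref{thm:lower}.

\paragraph{Discussion}
The results concern strong ill-conditioning. The first sum in \eqref{eq:V} exceeds the error term only if the condition number is at least a large power of $d$, and for cigar and discus its logarithm must be at least of order $d\log d$. We have not optimized $K$ or $C$. For levels within a factor $K$ of an eigenvalue, only \eqref{eq:curve} is proved. The case $\Lambda=1$ of exactly known eigenvalues is not covered.

The sharp formula is for the value of $q$. For the distance criterion $\norm{x-x^*}\le\varepsilon$ with $\Lambda\varepsilon^2\le1$, it implies only that the cost lies between $T_p(\Lambda\lambda_1\varepsilon^2)$ and $T_p(\lambda_d\varepsilon^2/\Lambda)$.

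We count comparisons, which equal iterations for the (1+1)-ES. An ES that ranks $P$ offspring per generation uses $O(\log P)$ comparisons per evaluation, so the lower bound on its evaluations is smaller by this factor. Algorithm~\ref{algo} serves to show tightness. It uses $\lambda$, $\Lambda$, exact arithmetic, and distant query points.

\paragraph{Future Work}
Algorithm~\ref{algo} uses $\lambda$ to decide when to build the next direction. We do not know whether the whole curve can be attained without this information. It would also be useful to determine how close the (1+1)-CMA-ES \cite{ISH06} comes to $V(s)$ on each of the spectra above.

\appendix
\section{Proof}

\subsection{Proof of Lemma~\ref{lem:prior}}\label{a:prior}

Given $W$, the vector $\beta$ has law $\mathcal N(0,W/2)$. Integrating it out shows that $2W$ is a standard Wishart matrix with $n+2$ degrees of freedom. We use two standard facts about this law \cite[Chapter~3]{Mu82}. First, the density of $W$ with respect to its entries on and above the diagonal is
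\[
\frac{\det(W)^{1/2}e^{-\Tr(W)}}{\pi^{n(n-1)/4}\prod_{j=1}^n\Gamma(1+j/2)} .
\]
Second, each $2/(W^{-1})_{ii}$ has the chi-squared law with three degrees of freedom.

Since $\sqrt t\,e^{-t}\le1/2$, the numerator above is at most $1/2$. The denominator is at least $\Gamma(3/2)>1/2$. Passing to the Frobenius volume divides the density by $2^{n(n-1)/4}$, so it is at most $1$.

If $\lambda_{\min}(W)\le t$, then $\Tr(W^{-1})\ge1/t$, so $1/(W^{-1})_{ii}\le nt$ for some $i$. This has probability at most $n(nt)^{3/2}/\Gamma(5/2)\le n^{5/2}t^{3/2}$. Also $\E\Psi=n(n+2)/2+n/2=M\le2n^2$. Markov's inequality gives
\[
\Pr[\omega\notin\G_A]\le2n^2/A+n^{5/2}A^{-3/2}\le3n^2/A .
\]

For $W\succeq0$ and any $y$,
\begin{equation}\label{eq:norm}
\norm{(W,Wy)}^2\le\Tr(W)^2+\Tr(W)\,y^\T Wy\le\bigl(\Tr(W)+y^\T Wy\bigr)^2 .
\end{equation}
Taking $y=y^*$ gives $\norm\omega\le\Psi(\omega)$. On $\G_A$ we also have $\Tr(W)\le A$ and $\norm{y^*}^2\le A\,(y^*)^\T Wy^*\le A^2$. \qed

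\subsection{Proof of Lemma~\ref{lem:exact}}\label{a:exact}

By orthogonalizing and adding measurements, we may assume that there are exactly $M-1$ of them, in orthonormal directions. Complete these by a last unit vector. The map from $\omega$ to its $M$ adaptively chosen coordinates is a bijection. It preserves Lebesgue measure, by Fubini's theorem and induction on $M$. Given the measurements, $\omega$ therefore lies on a known line, and its conditional law $\nu$ has density proportional to $e^{-\Psi}$ on the part of the line where $W\succ0$.

Fix such a line, so that $y$ is fixed. Define two linear functions of $\omega$ by
\[
h=Wy-\beta,\qquad \Phi=\Tr(W)+y^\T Wy-2y^\T h .
\]
The error $(y-y^*)^\T W(y-y^*)$ equals $h^\T W^{-1}h$, and
\[
\Psi=\Phi+h^\T W^{-1}h .
\]
In particular, the error is convex in $\omega$. Let $S$ be the set of points of the line that lie in $\G_A$ and have error at most $A^{-20}$. It is empty or a compact segment. We must show $\E[\nu(S)]\le16/A$.

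\emph{Case 1: $S$ has length at most $A^{-3}$.}
Let $\omega\in\G_A$, and let $\omega'=(W',\beta')$ be within distance $1/(9A^2)$ of it. Then $W'\succeq I/(2A)$, and $y'=W'^{-1}\beta'$ satisfies
\[
\norm{y'-y^*}=\bigl\lVert W'^{-1}\bigl(\beta'-\beta-(W'-W)y^*\bigr)\bigr\rVert\le\frac{2A(1+A)}{9A^2}\le1 .
\]
Thus $\norm{y'}\le2A$, and $\nabla\Psi(\omega')=(I-y'y'^\T,2y')$ has norm at most $\sqrt n+4A^2+4A\le9A^2$. It follows that $\Psi(\omega')\le\Psi(\omega)+1$ throughout this neighborhood. The density of $\nu$ at any point of $S$ is therefore at most $9eA^2/2\le13A^2$. Hence $\nu(S)\le13/A$.

\emph{Case 2: $S$ has length greater than $A^{-3}$.}
Parametrize the line by arc length as $\omega(t)$, oriented so that $\Phi$ is nonincreasing, with $S$ starting at $t=0$. On $S$ we have $\norm h^2\le A^{-19}$ and $\norm{y-y^*}^2\le A^{-19}$. In particular, $\norm y\le2A$. Since $h$ is affine in $t$, its derivative has norm at most $2A^{-13/2}$. Consequently,
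\begin{equation}\label{eq:residual}
\norm{h(t)}\le A^{-19/2}+6A^{-11/2}\le A^{-9/2}\qquad(0\le t\le3A).
\end{equation}
Suppose that $W(t)\succ0$ for some $t$ in this range. Since $\Phi(t)\le\Phi(0)\le\Psi(\omega(0))\le A$,
\[
\Tr(W(t))+y^\T W(t)y=\Phi(t)+2y^\T h(t)\le A+1 .
\]
By \eqref{eq:norm} and \eqref{eq:residual}, $\norm{\omega(t)}\le A+2$. Hence $t=\norm{\omega(t)-\omega(0)}\le2A+2<3A$. So the line leaves the positive definite cone at a point $\omega_0=(W_0,\beta_0)$ that lies beyond $S$ and has parameter at most $3A$. The matrix $W_0$ is positive semidefinite and singular.

Map each $\omega\in S$ to $\omega'=(1-A^{-8})\omega_0+A^{-8}\omega$. Then
\[
A^{-9}\le\lambda_{\min}(W')\le A^{-7},
\]
where the upper bound is obtained by testing on a null vector of $W_0$. By \eqref{eq:residual}, the error at $\omega'$ is at most $1$. Since $\Phi(\omega')\le\Phi(\omega)$, we get $\Psi(\omega')\le\Psi(\omega)+1$. The map scales lengths by $A^{-8}$, so
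\[
\nu(S)\le eA^8\,\nu\bigl(\lambda_{\min}(W)\le A^{-7}\bigr).
\]

Add the bounds of the two cases and average over the line. By Lemma~\ref{lem:prior} and $n^2\le A$,
\[
\E[\nu(S)]\le13/A+eA^8n^{5/2}A^{-21/2}\le16/A .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:haar}}\label{a:haar}

If the event is nonempty, fix an element $O_0$ of it. Every $O$ in the event satisfies $O^\T DO\preceq A^2O_0^\T DO_0$. Hence the Haar-distributed matrix $U=OO_0^\T$ satisfies
\begin{equation}\label{eq:U}
\norm{D^{1/2}UD^{-1/2}}\le A .
\end{equation}
Realize $U$ through the factorization $G=UN$ of an $n\times n$ standard Gaussian matrix, where $N$ is lower triangular with positive diagonal. By rotation invariance, $U$ is Haar-distributed and independent of $N$.

The $\lambda_i$ are nonincreasing, so $\norm{D^{1/2}ND^{-1/2}}_{\mathrm F}\le\norm N_{\mathrm F}=\norm G_{\mathrm F}$. By Markov's inequality, $\norm N_{\mathrm F}\le\sqrt2n$ with probability at least $1/2$. This event and \eqref{eq:U} together imply $\norm{D^{1/2}GD^{-1/2}}_{\mathrm F}\le\sqrt2nA$. Therefore
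\[
\tfrac12\Pr[\eqref{eq:U}]\le\prod_{i<j}\Pr\Bigl[|G_{ij}|\le\sqrt2nA\sqrt{\lambda_j/\lambda_i}\Bigr]\le\prod_{i<j}2nA\sqrt{\lambda_j/\lambda_i},
\]
which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:density}}\label{a:density}

Write $Z_X=\{v:(X,v)\in Z\}$. Condition on $O$ and on $\omega\in\G_A$. The second component of $\theta$ is a translate of $H_1\bar x$, so its density is at most $n^{n/2}/\det H_1\le(nA)^n/\det D$. Hence
\[
\Pr[\G,\ \theta\in Z]\le\frac{(nA)^n}{\det D}\,\E\bigl[\mathbf 1\{A^{-1}I\preceq W\preceq AI\}\vol(Z_{H_1})\bigr].
\]
The map $W\mapsto J^\T WJ$ has Jacobian $(\det D)^{(n+1)/2}$. By Lemma~\ref{lem:prior}, the density of $H_1$ given $O$ is at most $(\det D)^{-(n+1)/2}$. By Fubini's theorem, the right-hand side is at most
\[
\frac{(nA)^n}{(\det D)^{(n+3)/2}}\int\vol(Z_X)\,\Pr\bigl[A^{-1}O^\T DO\preceq X\preceq A\,O^\T DO\bigr]\,dX .
\]
Lemma~\ref{lem:haar} bounds this by
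\[
(2nA)^M(\det D)^{-(n+3)/2}\vol(Z)\prod_{i<j\le n}\sqrt{\lambda_j/\lambda_i}.
\]
Finally, \eqref{eq:det} gives $(\det D)^{-(n+3)/2}=\Delta^{-1}A^{10n}\prod_{i\le n}\sqrt{s/\lambda_i}$. The two products multiply to $2^{-V_n(s)}$. \qed

\subsection{Proof of Lemma~\ref{lem:abort}}\label{a:abort}

Suppose that $\G$ holds and the simulator aborts. Let $(\phi_j,c_j,r_j)$, $j=1,\dots,M$, belong to the critical nodes in order. The vectors $r_j$ are nonzero and form the Gram--Schmidt orthogonalization of the vectors $\Lm^\T\phi_j$. In particular, the $\phi_j$ form a basis of $\Omega$. Let $\alpha_j>0$ be the distance from $\phi_j$ to the span of its predecessors. By \eqref{eq:det},
\[
\norm{r_j}\le2\alpha_j,\qquad \prod_j\norm{r_j}=\Delta\prod_j\alpha_j .
\]
Define $z_j(\theta)=(\ip{\phi_j}{\theta}-c_j)/(4A\alpha_j)$ and $\zeta=2^{-M}\Delta$. By \eqref{eq:critical},
\begin{equation}\label{eq:z}
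z(\theta)\in[-1,1]^M,\qquad \prod_j|z_j(\theta)|\le\zeta .
\end{equation}
The affine map $\theta\mapsto z(\theta)$ depends only on the $M$ nodes. Its Jacobian has absolute value $(4A)^{-M}$.

Put $\ell=\ell(s)$. The set of $z$ satisfying \eqref{eq:z} has volume at most
\[
\int_{[-1,1]^M}\Bigl(\frac{\zeta}{\prod_j|z_j|}\Bigr)^{1-1/\ell}dz=\zeta^{1-1/\ell}(2\ell)^M\le\zeta\,(2e\ell)^M .
\]
The last step uses $\zeta\ge(s/2)^M$ and $\ln(2/s)\le\ell$. Thus the set of $\theta$ satisfying \eqref{eq:z} has volume at most $(4eA\ell)^M\Delta$.

Let $Z$ be the union of these sets over all choices of $M$ nodes that lie on a common root-to-leaf path and have linearly independent $\phi_j$. There are at most $2^TT^M$ choices. \qed

\subsection{Proof of Lemma~\ref{lem:random}}\label{a:random}

We first measure distances in the norm $\sqrt{v^\T Hv}$ and write them as $\dist_H$. Put $t=\delta/(3d^2)$ and $F=d\sqrt{3/\delta}$. A standard normal variable has absolute value below $t$ with probability at most $t$.

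Given $E_{j-1}$, the quadratic form $\dist_H(\cdot,E_{j-1})^2$ equals $H$ minus a form of rank $j-1$. Its greatest eigenvalue is therefore at least $\lambda_j(H)$. Hence, except with probability $dt\le\delta/3$,
\[
\dist_H(w_j,E_{j-1})\ge t\sqrt{\lambda_j/\Lambda}\ge\sqrt{\lambda_j/B}\qquad\text{for all }j .
\]

Let $G_k$ be the $k\times k$ standard Gaussian matrix of the coordinates of $w_1,\dots,w_k$ along the top $k$ eigenvectors of $H$. The norm of a row of $G_k^{-1}$ is the reciprocal of the distance from a column of $G_k$ to the span of the others. This distance is distributed as the absolute value of a standard normal variable. So, except with probability $d^2t=\delta/3$, we have $\norm{G_k^{-1}}\le\sqrt d/t$ for all $k<d$. Except with a further probability $\delta/3$, we have $\sum_i\norm{w_i}^2\le F^2$.

Let $v\in\{w_1,\dots,w_d,-x^*\}$, so that $\norm v\le F$. Subtract from $v$ the element of $E_{j-1}$ that cancels its top $j-1$ coordinates. The remainder has Euclidean norm at most $F(1+F\sqrt d/t)\le18d^5/\delta^2$. It is orthogonal to the top $j-1$ eigenvectors, so
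\[
\dist_H(v,E_{j-1})\le18d^5\delta^{-2}\sqrt{\Lambda\lambda_j}=\sqrt{B\lambda_j}.
\]
The case $j=1$ of the two bounds gives $w_1^\T Hw_1/\lambda_1\in[1/B,B]$. Rescaling to the norm $|\cdot|$ proves all the claims. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{a:reduce}

Since $d\eta\le1/16$, the Gram matrix of $u_1,\dots,u_i$ is invertible, and its inverse has norm at most $2$ as an operator on $(\R^i,\norm{\cdot}_\infty)$. In particular, these vectors span $E_i$. This gives the following fact.
\begin{itemize}
\item[$(*)$] If $|\ip v{u_j}|\le a$ for all $j\le i$, the projection of $v$ on $E_i$ is $\sum_{j\le i}c_ju_j$ with $|c_j|\le2a$. Its length is at most $4da$.
\end{itemize}

We prove $|\ip{v_t}{u_j}|\le a_t$ for active $j$ by induction on $t$ and, within a round, on $j$.

Suppose that $j$ was already active in round $t-1$. The induction hypothesis and the assumption on the signs give
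\[
\bigl|\ip{v_{t-1}}{u_j}-\chi_{t-1,j}\,a_{t-1}/2\bigr|\le(1/2+\eta)a_{t-1}.
\]
The deviation of the Gram matrix from the identity adds at most $d\eta a_{t-1}/2$. As $d\ge2$, we obtain $|\ip{v_t}{u_j}|\le(1/2+d\eta)a_{t-1}=a_t$.

Suppose instead that $j$ is first active in round $t$. Then $a_t\ge4B\sqrt{\lambda_j}$ and $v_t-v_0\in E_{j-1}$. The component of $v_t$ orthogonal to $E_{j-1}$ therefore has length at most $B\sqrt{\lambda_j}\le a_t/4$. It contributes at most $a_t/2$ to $|\ip{v_t}{u_j}|$. By $(*)$ and \eqref{eq:gram}, the projection on $E_{j-1}$ contributes at most $2d\eta a_t\le a_t/2$. This completes the induction.

Finally, $v_t-v_0\in E_i$, so $\dist(v_t,E_i)\le B\sqrt{\lambda_{i+1}}$. Together with $(*)$, this gives the bound on $|v_t|$. \qed

\subsection{Proof of Lemma~\ref{lem:conj}}\label{a:conj}

We have $|u_1|=1$. Suppose that $u_1,\dots,u_{n-1}$ satisfy \eqref{eq:gram}. In the loop of \textsc{Conjugate}$(n)$, the comparison returns the sign of $\ip v{u_j}-\ip{x^*}{u_j}/R$. Since $|x^*|\le B\sqrt{\lambda_1}$ and $|u_j|\le2$, the second term has absolute value at most $\eta a_{t'}$. Hence Lemma~\ref{lem:reduce} applies with $k=n-1$.

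When the loop stops, all $j<n$ are active and $v\in w_n+E_{n-1}$. Lemmas~\ref{lem:random} and~\ref{lem:reduce} give
\[
\frac{\sqrt{\lambda_n}}B\le|v|\le2B\sqrt{\lambda_n},\qquad |\ip v{u_j}|\le\frac{\eta\sqrt{\lambda_n}}{2B}\le\frac{\eta|v|}2\quad(j<n).
\]
Each bisection step compares $|v-x^*/R|$ with $|\rho u_1-x^*/R|$. Since $2|x^*|/R\le\tau$, it orders $|v|$ and $\rho$ correctly whenever they differ by more than $\tau$. Thus $|v|$ stays within $\tau$ of the current interval. The final $\rho$ satisfies $\bigl|\rho-|v|\bigr|\le2\tau\le\eta|v|/8$. It follows that $u_n=v/\rho$ satisfies \eqref{eq:gram}.

By \eqref{eq:rounds}, the loop spends at most
\[
1+\Bigl(1+\frac1{\bar\ell}\Bigr)\Bigl(\frac12\log\frac{\lambda_j}{\lambda_n}+\log\frac{16B^2}\eta\Bigr)
\]
comparisons on each index $j<n$. The bisection uses at most $\lceil\log(32B^2/\eta)\rceil$ comparisons. Summing these costs proves the lemma. \qed

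\end{document}
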